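\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}

\title{Exact law and sharp large deviations of the minimal cost\\ in the random least-square problem on a sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best least-square fit of $M$ Gaussian linear equations by a vector on the sphere $\bm x^2=N$, with noise variance $\sigma^2$. First, we obtain the joint law of the minimal cost and its Lagrange multiplier at finite $M$ and $N$. We then prove a full large deviation principle for the minimal cost at every ratio $\alpha=M/N>0$. This settles the replica conjecture of Fyodorov and Tublin and their question about its range of validity. Their rate is correct at all positive costs if and only if $\alpha\le(1+\sigma^2)^2$. Otherwise it fails beyond an explicit critical cost, where a third-order transition leads to a different, elementary rate. We also go beyond exponential accuracy. Below the critical cost we find the density up to a factor $1+o(1)$. Above it we find the density up to a power of $N$, and show that it contains a factor $\exp(c_1N^{1/2}-c_2N^{1/4})$ with explicit $c_1,c_2>0$.
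\end{abstract}

\section{Introduction}

Our subject is the smallest value $\mathcal E_{min}$ of the cost function
\[
H(\bm x)=\tfrac12\|A\bm x-\bm b\|^2
\]
on the sphere $\bm x^2=N$ in $\mathbb R^N$. The $M\times N$ matrix $A$ has $\mathcal N(0,1/N)$ entries, the vector $\bm b$ has $\mathcal N(0,\sigma^2)$ components with $\sigma>0$, and all of these are independent. Minimizations of this kind arise in factor analysis as the oblique Procrustes problem \cite{Browne}. The random version is due to Fyodorov and Tublin \cite{FT}. We write $\langle\cdot\rangle$ for the expectation and put
\[
W=A^TA,\qquad \alpha=M/N,\qquad \tau=1+\sigma^2,\qquad T=2\mathcal E_{min}/N .
\]

For $M>N$, the paper \cite{FT} computes exactly the mean number of stationary points of $H$ and the mean density of their Lagrange multipliers. It then uses the replica method to conjecture that the density of $T$ is a prefactor times $e^{-N\LL_{RS}(t)}$, where
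\begin{equation}\label{RS}
\LL_{RS}(t)=\frac{tv}2-\frac1{2v}-\frac{\alpha-1}2\log t+\frac\alpha2\log(\alpha\tau)+\log v-\alpha\log(1+v)
\end{equation}
and $v$ is a root of
\begin{equation}\label{cubic}
\sigma^2v^3+(\sigma^2-1)v^2+\Big(\frac{(\alpha-1)\tau}{t}-1\Big)v-\frac\tau t=0 .
\end{equation}
(The variable $\bm e$ of \cite{FT} is $t/2$.) The same calculation predicts that the equations can typically be solved on the sphere when $\alpha<\alpha_c:=1/\tau$. Both a proof of \eqref{RS} and its range of validity were left open. We address three questions.
\begin{itemize}
\item[\bf i.] What is the law of the global minimum at finite $M$ and $N$?
\item[\bf ii.] For which $t$ is \eqref{RS} true, and what replaces it elsewhere?
\item[\bf iii.] What multiplies the exponential?
\end{itemize}

The closest earlier work concerns a GOE quadratic form with a random linear term. Fyodorov and Le Doussal \cite{FLD} predicted the large deviations of its minimum by replicas. Dembo and Zeitouni \cite{DZ} proved a large deviation principle for that model, and discovered that the prediction fails once the Lagrange multiplier sticks to the spectral edge. This third-order transition was later interpreted as replica symmetry breaking \cite{LFL}. The mechanism of our transition is the one found in \cite{DZ}, whose results are at exponential accuracy. One-sided large deviations for more general Gaussian Hamiltonians are proved in \cite{HS,CGKLM}. These theorems do not cover $H$, which is not a Gaussian field. For least squares, the lecture notes \cite{Vivo} review the predictions of \cite{FT}, including Gaussian typical fluctuations, and leave the random matrix treatment of $\alpha<1$ open. The replica calculation has recently been carried over to regularized regression \cite{BCCV}.

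We use two methods. The first is the Kac--Rice formula, as in \cite{FT}, with a weight that selects the global minimum. The second is needed when the multiplier reaches the edge. It combines Lagrange duality and log-concavity with loop equations for Wishart eigenvalues pushed by a wall.

\section{Summary and discussion of the main results}

A stationary point satisfies $A^T(A\bm x-\bm b)=\lambda\bm x$. We denote by $\lambda_{min}$ the multiplier of the global minimum; it is the smallest of all the multipliers \cite{Browne}. Let $B$ be an $(M-1)\times(N-1)$ matrix and $\bm\eta\in\mathbb R^{M-1}$ a vector, with all entries independent $\mathcal N(0,1/N)$. For $t>0$ and $\lambda\in\mathbb R$ put
\begin{gather*}
\widetilde W=B^TB,\qquad
\widetilde A=\begin{pmatrix}\lambda/\sqrt t&0\\ \sigma\tau^{-1/2}\bm\eta&B\end{pmatrix},\\
K(t,\lambda)=\frac{2\,(N/2)^{(M+N)/2}\;t^{(M-N)/2-1}}{\Gamma(N/2)\,\Gamma(M/2)\,\sigma\,\tau^{(M-1)/2}}
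\exp\Big\{-\frac N{2\sigma^2}\Big(t-2\lambda+\frac{\tau\lambda^2}t\Big)\Big\}.
\end{gather*}
The symbol $\succ$ denotes the strict order of symmetric matrices.

\begin{theorem}\label{T1}
Let $M,N\ge2$. The mean density of stationary points with $2H/N=t>0$ and multiplier $\lambda$ is $K(t,\lambda)\langle|\det(\widetilde W-\lambda)|\rangle$. On $t>0$ the pair $(T,\lambda_{min})$ has the probability density
\begin{equation}\label{joint}
p_N(t,\lambda)=K(t,\lambda)\,\big\langle\det(\widetilde W-\lambda)\,\bm 1\{\widetilde A^T\widetilde A\succ\lambda\}\big\rangle .
\end{equation}
For $\lambda<0$ the average in \eqref{joint} equals $(N-1)!\,N^{1-N}L^{(M-N)}_{N-1}(N\lambda)$, where $L$ is the Laguerre polynomial. If $M\ge N$ then $\PP(T=0)=0$. If $M<N$ then $p_N$ vanishes for $\lambda\ge0$, and
\begin{equation}\label{atom}
\PP(T=0)=\PP\big(\mathrm{Beta}\big(\tfrac M2,\tfrac{N-M+1}2\big)\le\alpha_c\big).
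\end{equation}
\end{theorem}

Integrating the first statement over $t$ gives the mean density of multipliers studied in \cite{FT}. For $M<N$ the whole law is explicit.

For the asymptotic results we need some notation. Put $s_-=(\sqrt\alpha-1)^2$ and $v_-=1/(\sqrt\alpha-1)$ if $\alpha>1$. Put $s_-=0$ and $v_-=\infty$ if $\alpha\le1$. The relations
\begin{equation}\label{param}
\lambda=\frac\alpha{1+v}-\frac1v,\qquad \Delta=\frac{d\lambda}{dv}=\frac1{v^2}-\frac\alpha{(1+v)^2}
\end{equation}
define an increasing bijection $\lambda\mapsto v(\lambda)$ from $(-\infty,s_-)$ to $(0,v_-)$. The critical cost is
\begin{equation}\label{tc}
t_c=\frac{\tau s_-}{1-\sigma^2v_-}=\frac{\tau(\sqrt\alpha-1)^3}{\sqrt\alpha-\tau}\quad\text{if }\alpha>\tau^2,\qquad t_c=\infty\quad\text{if }\alpha\le\tau^2 .
\end{equation}
For $t\ge t_c$ put $q=(t-s_-)/(\sigma^2s_-)$, $q_0=1+v_-$ and
\begin{gather}
\LL_+(t)=\frac12\Big[s_-(q-q_0)-\alpha\log\frac q{q_0}+\log\frac{q-1}{q_0-1}\Big],\label{Lplus}\\
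\gamma=\frac1{\sigma^2}-v_--\frac\alpha{t-s_-}+\frac\tau{t-\tau s_-},\qquad
\kappa=\frac{\sqrt\alpha}{s_-^2},\qquad \omega=\Big(\frac{N\gamma^3}{\kappa}\Big)^{1/2}.\label{gamma}
\end{gather}
Throughout, $\sigma$ is fixed and $N\to\infty$. Unless a limit of $M/N$ is specified, these functions are evaluated at $\alpha=M/N$. Errors are uniform when $(\alpha,t)$, or $(\alpha,\lambda)$, stays in a compact subset of the stated region.

Our main result describes the density $p_N(t)=\int p_N(t,\lambda)\,d\lambda$ of $T$.

\begin{theorem}\label{T2}
{\rm(a)} For $0<t<t_c$, equation \eqref{cubic} has exactly one root $v\in(0,v_-)$. With this root,
\begin{equation}\label{sharp}
p_N(t)=\frac{1+o(1)}{1+v}\sqrt{\frac{N\alpha\tau}{2\pi t\,(\tau\Delta+\sigma^2t)}}\;e^{-N\LL_{RS}(t)} .
\end{equation}

{\rm(b)} For $t>t_c$ we have $\gamma>0$ and
\begin{equation}\label{pinned}
\log p_N(t)=-N\LL_+(t)+\tfrac23\big(\omega-\sqrt\omega\,\big)+O(\log N).
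\end{equation}
The same expansion holds for $\log\PP(T>t)$.

{\rm(c)} If $M/N\to\alpha\in(0,\infty)$, then $T$ satisfies the large deviation principle on $[0,\infty)$ at speed $N$. The rate $\LL$ equals $\LL_{RS}$ on $(0,t_c)$ and $\LL_+$ on $[t_c,\infty)$, and
\[
\LL(0)=\begin{cases}0,&\alpha\le\alpha_c,\\[2pt]
\frac\alpha2\log\frac\alpha{\alpha_c}+\frac{1-\alpha}2\log\frac{1-\alpha}{1-\alpha_c},&\alpha_c\le\alpha\le1,\\[2pt]
\infty,&\alpha>1.\end{cases}
\]

{\rm(d)} Let $\alpha>\tau^2$. Then $\LL$ is $C^2$ but not $C^3$ at $t_c$. Whichever positive root of \eqref{cubic} is used, \eqref{RS} differs from $\LL(t)$ for all but finitely many $t>t_c$.
\end{theorem}

Thus the conjectured rate holds at all positive costs exactly when $\alpha\le(1+\sigma^2)^2$. Beyond $t_c$ the rate changes, and the prefactor grows faster than any power of $N$. In the proof this growth comes from spectra whose lower edge is displaced by an amount of order $N^{-1/2}$.

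For $\alpha>\alpha_c$, part (a) contains a local central limit theorem: with $t_*=(\sqrt{\alpha\tau}-1)^2$,
\begin{equation}\label{clt}
\sqrt{N/(2\sigma^2t_*)}\;(T-t_*)\longrightarrow\mathcal N(0,1)\quad\text{in total variation.}
\end{equation}

Finally we turn to the multiplier. For $\alpha>1$ and $0<\lambda<s_-$, the density of $\lambda_{min}$ was identified in \cite{FT}, on heuristic grounds, with the mean density of all multipliers. The proof of the next theorem justifies that step. Define
\begin{align}
U(\lambda)&=\alpha\log(1+v)-\log v-\lambda v-1,\qquad v=v(\lambda),\notag\\
J(t,\lambda)&=\frac1{2\sigma^2}\Big(t-2\lambda+\frac{\tau\lambda^2}t\Big)-\frac{\alpha-1}2\log t+\frac\alpha2\log(\alpha\tau)-\frac{\alpha+1}2-U(\lambda).\label{J}
\end{align}

\begin{theorem}\label{T3}
For $\alpha>0$ and $\lambda<s_-$, the density of $\lambda_{min}$ at $\lambda$ is
\[
\frac{1+o(1)}{1+v(\lambda)}\sqrt{\frac{N\alpha\tau}{\pi\Delta R}}\;e^{-NJ(t_\lambda,\lambda)},
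\]
where $R=\sqrt{(\alpha-1)^2\sigma^4+4\tau\lambda^2}$ and $t_\lambda=\frac12\big((\alpha-1)\sigma^2+R\big)$.
\end{theorem}

\subsection{Conclusions and perspectives}

The rate of the minimal cost is now known for all $\alpha>0$, $\sigma>0$ and $t\ge0$. Two finer questions are not answered here. We do not identify the power of $N$ hidden in \eqref{pinned}, and we do not describe the crossover between \eqref{sharp} and \eqref{pinned} near $t_c$. We expect a similar stretched exponential factor in the frozen phase of the model of \cite{FLD,DZ}, but we have not proved this.

\section{Derivation of the main results}

The letters $c,C$ denote positive constants that may change from line to line. From \eqref{param} we have, for $\lambda<s_-$,
\begin{equation}\label{ids}
U'=-v,\qquad \alpha-1=\lambda(1+v)+\frac1v,\qquad \alpha-1-\lambda v=\frac\alpha{1+v},\qquad \lambda v^2<1 .
\end{equation}
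The last inequality holds because $s_-v_-^2=1$ when $\alpha>1$. For $\alpha>1$ we extend $v$ and $U$ to $\lambda=s_-$ by continuity.

\subsection{The joint law at finite size}

Here we prove Theorem \ref{T1}. Put $\bm u=\bm x/\sqrt N$, $\bm c=\bm b/\sqrt N$ and $\bm r=A\bm u-\bm c$. Then $2H/N=|\bm r|^2$, and stationarity reads $A^T\bm r=\lambda\bm u$. If $\bm u$ is stationary and $\bm u'$ is any unit vector, then
\[
|A\bm u'-\bm c|^2-|\bm r|^2=(\bm u'-\bm u)^T(W-\lambda)(\bm u'-\bm u).
\]
Let $s_1\le\dots\le s_N$ be the eigenvalues of $W$. The lines spanned by the vectors $\bm u'-\bm u$ are dense among all lines. So $\bm u$ is a global minimum if and only if $\lambda\le s_1$, and it is the only one if $\lambda<s_1$. This is the classical trust-region criterion \cite{MS}.

The equality $\lambda=s_1$ almost surely does not occur with $\bm r\ne0$. For $M\ge N$ it would make $\bm c$ orthogonal to the nonzero vector $A\bm e_1$, where $\bm e_1$ is the lowest eigenvector of $W$. For $M<N$ it would give $A^T\bm r=0$, hence $\bm r=0$. The law of $(T,\lambda_{min})$ on $t>0$ is therefore the mean counting measure of the stationary points with $W\succ\lambda$.

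Let $A'$ be the restriction of $A$ to $\bm u^\perp$. The spherical gradient of $|\bm r|^2/2$ is $A'^T\bm r$, and its Hessian is $A'^TA'-\lambda$ with $\lambda=A\bm u\cdot\bm r$. For $\bm r\ne0$ the gradient is a surjective linear function of $A'$. The stationary triples $(A,\bm c,\bm u)$ with $\bm r\ne0$ thus form a smooth manifold. The coarea formula for its two projections gives the Kac--Rice formula with an arbitrary nonnegative measurable weight; see \cite[Ch.~17]{BC}. By rotation invariance we may fix $\bm u$ and multiply by the area $2\pi^{N/2}/\Gamma(N/2)$ of the sphere.

The vector $\bm r$ is $\mathcal N(0,\tau I/N)$. Gaussian regression gives $A\bm u=\bm r/\tau+\sigma\tau^{-1/2}\bm\eta'$, where $\bm\eta'$ is $\mathcal N(0,I/N)$ and $\bm r,\bm\eta',A'$ are independent. Consequently:
\begin{itemize}
\item $t=|\bm r|^2$ has the density $(N/2\tau)^{M/2}t^{M/2-1}e^{-Nt/2\tau}/\Gamma(M/2)$;
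\item given $\bm r$, the variable $\lambda$ is $\mathcal N\big(t/\tau,\sigma^2t/(\tau N)\big)$;
\item given $\bm r$ and $\lambda$, the density of the gradient at zero is $(N/2\pi t)^{(N-1)/2}$.
\end{itemize}
The product of these three densities and the area is $K(t,\lambda)$. Now condition on $t$, $\lambda$ and $A'^T\bm r=0$. In orthonormal bases starting with $\bm r/|\bm r|$ and $\bm u$, the matrix $A$ then has the law of $\widetilde A$, and the Hessian is $\widetilde W-\lambda$. This proves the two density formulas.

The indicator in \eqref{joint} equals one if $\lambda<0$. It vanishes if $\lambda\ge0$ and $M<N$, since $\widetilde A^T\widetilde A$ is then singular. The Laguerre expression is \eqref{laguerre} below.

For $M\ge N$ the image of the sphere under $A$ has measure zero in $\mathbb R^M$, so $T>0$ almost surely. For $M<N$ the solutions of $A\bm u=\bm c$ form an affine space of positive dimension. It meets the unit sphere exactly when $\bm c^T(AA^T)^{-1}\bm c\le1$. By Hotelling's theorem \cite[Ch.~3]{Muirhead}, this form is distributed as $\sigma^2\chi^2_M/\chi^2_{N-M+1}$ with independent numerator and denominator. This gives \eqref{atom}.\qed

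\subsection{Large deviations of the multiplier}\label{S2}

Let $V_0=W$ and $V_1=\widetilde W$. We use two standard facts about these matrices.
\begin{itemize}
\item[(F1)] Their empirical spectral laws converge to the Marchenko--Pastur law, whose support begins at $s_-$ and whose Stieltjes transform is $v(\lambda)$ \cite{MP}. Moreover $\PP(V_j\succ s_--\delta)\to1$ for every $\delta>0$ \cite{DS}.
\item[(F2)] If $x\mapsto f(x^2)$ is Lipschitz and $\Xi$ is $\Tr f(V_j)$ minus its median, then $\langle e^{c\Xi^2}\rangle\le2$. Here $c$ depends only on the Lipschitz constant. This is Gaussian concentration; see \cite{GZ}.
\end{itemize}
The following lemma is proved in Appendix \ref{A1}.

\begin{lemma}\label{L1}
Fix $\delta>0$ and $j\in\{0,1\}$. Let $y_i$ be the eigenvalues of $V_j$ and put $D_\lambda=\prod_i\max(|y_i-\lambda|,\delta)$. Locally uniformly in $\lambda<s_--\delta$:
\begin{itemize}
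\item[\rm(i)] for any events $E_N$ with $\PP(E_N)\to1$,
\[
\langle\det(V_j-\lambda)\bm 1_{E_N}\rangle\sim\langle D_\lambda\rangle\sim\frac{e^{NU(\lambda)}}{(j+v)\sqrt\Delta};
\]
\item[\rm(ii)] $\langle(D_\lambda e^{-NU(\lambda)})^k\rangle$ is bounded for each real $k$;
\item[\rm(iii)] the median of $\sum_i1/\max(y_i-\lambda,\delta)$ is $Nv(\lambda)+O(\sqrt N)$.
\end{itemize}
\end{lemma}

Let $\lambda<s_-$. By Lemma \ref{L1}(i) and Stirling's formula, uniformly in all $t>0$,
\begin{equation}\label{local}
p_N(t,\lambda)\le K(t,\lambda)\langle|\det(\widetilde W-\lambda)|\rangle
=(1+o(1))\frac{N\sqrt{\alpha\tau}}{2\pi\sigma t\,(1+v)\sqrt\Delta}\,e^{-NJ(t,\lambda)} .
\end{equation}
The indicator in \eqref{joint} requires $\widetilde W\succ\lambda$ and positivity of the Schur complement
\[
\frac{\lambda^2}t-\lambda+\frac{\sigma^2}\tau\,\bm\eta^T\big[I-B(\widetilde W-\lambda)^{-1}B^T\big]\bm\eta .
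\]
By (F1), with probability tending to one, the matrix in brackets has bounded norm and trace $N(\alpha-1-\lambda v+o(1))$. It is independent of $\bm\eta$. By Chebyshev's inequality the Schur complement is $\Sigma+o(1)$ in probability, where
\[
\Sigma(t,\lambda)=\frac{\lambda^2}t-\lambda+\frac{\sigma^2}\tau(\alpha-1-\lambda v).
\]
Lemma \ref{L1}(i) now shows that \emph{the inequality in \eqref{local} is an asymptotic equality wherever $\Sigma>0$}, locally uniformly.

To prove Theorem \ref{T3}, fix $\lambda<s_-$. The function $J$ is strictly convex in $\log t$. Its minimum is at the positive root $t_\lambda$ of
\[
Q(t)=t^2-(\alpha-1)\sigma^2t-\tau\lambda^2,
\]
where its second derivative in $\log t$ is $R/(2\sigma^2)$. We check that $\Sigma(t_\lambda,\lambda)>0$. For $\lambda\le0$ this is clear from \eqref{ids}. For $\lambda>0$ put $m=\tau+\sigma^2v$. The equation $Q(t_\lambda)=0$ gives $\tau\Sigma=t_\lambda-\lambda m$, while \eqref{ids} gives
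\[
Q(\lambda m)=\frac{\sigma^2\lambda}v(\lambda v^2-m)<0 .
\]
Hence $\lambda m<t_\lambda$, as required. Laplace's method in $\log t$, with \eqref{local} as the dominating bound, completes the proof.\qed

\subsection{The minimal cost below the transition}

Here we prove Theorem \ref{T2}(a). We have
\[
\partial_\lambda J=\frac{\tau\lambda-t(1-\sigma^2v)}{\sigma^2t},\qquad
\partial_\lambda^2J=\frac\tau{\sigma^2t}+\frac1\Delta>0 .
\]
The first derivative tends to $-\infty$ as $\lambda\to-\infty$. Its limit at $s_-$ is positive exactly when $t<t_c$. In that case, and only then, $J(t,\cdot)$ has a critical point $\lambda_t<s_-$. It is the unique solution of
\begin{equation}\label{saddle}
\tau\lambda=t(1-\sigma^2v).
\end{equation}
Multiplying by $v(1+v)/t$ and using \eqref{param} turns \eqref{saddle} into \eqref{cubic}.

At $\lambda_t$ the first term of \eqref{J} equals $t(1+\sigma^2v^2)/(2\tau)$. By \eqref{ids}, the terms of $J$ without logarithms add up to
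\[
\frac{t(1+\sigma^2v^2)}{2\tau}+\frac{\lambda(v-1)}2-\frac1{2v}=\frac{tv}2-\frac1{2v}.
\]
Thus $J(t,\lambda_t)=\LL_{RS}(t)$. The same identities give
\[
\Sigma(t,\lambda_t)=\frac{\sigma^2}{\tau v}(1-\lambda_tv^2)>0 .
\]
So Laplace's method gives the right side of \eqref{sharp} for the integral of $p_N(t,\lambda)$ over $[-1/\delta,s_--\delta]$, for any small $\delta>0$.

The other values of $\lambda$ contribute exponentially less. To see this, note that $p_N(t,\lambda)\le K(t,\lambda)\Pi(\lambda)$, where $\Pi(\lambda)=\langle\prod_i(y_i-\lambda)_+\rangle$ and the $y_i$ are the eigenvalues of $\widetilde W$. The function $\Pi$ is nonincreasing, and $K\le e^{CN-cN\lambda^2}$. There are three ranges.
\begin{itemize}
\item For $\lambda<-1/\delta$, Hadamard's inequality gives $\Pi\le(\alpha+|\lambda|)^{N-1}$. The Gaussian decay of $K$ makes this range negligible when $\delta$ is small.
\item For $|\lambda-s_-|\le\delta$, monotonicity and \eqref{local} give $K\Pi\le C_\delta Ne^{-N(J(t,s_--\delta)-C\delta)}$, with $C$ independent of $\delta$. This suffices for small $\delta$, because
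\[
J(t,s_--\delta)\ge\LL_{RS}(t)+\frac{\tau}{2\sigma^2t}(s_--\delta-\lambda_t)^2 .
\]
\item For $\lambda>s_-+\delta$, apply (F1) and (F2) to $f(s)=(s_-+\delta-s)_+$. They give $\PP(\widetilde W\succ\lambda)\le 2e^{-cN^2}$. Cauchy--Schwarz and Lemma \ref{L1}(ii) for $D_{-1}$ then give $\Pi\le e^{CN-cN^2}$.
\end{itemize}
This proves (a).\qed

Differentiating $J(t,\lambda_t)$ and \eqref{saddle}, and using \eqref{ids}, we find
\begin{equation}\label{deriv}
2\LL_{RS}'(t)=v-\frac1{tv},\qquad \frac{dv}{dt}=\frac{1-\sigma^2v}{\tau\Delta+\sigma^2t}.
\end{equation}
Let $\alpha>\alpha_c$. The pair $v=1/(\sqrt{\alpha\tau}-1)<v_-$, $t=t_*=v^{-2}$ solves \eqref{saddle}, so $t_*<t_c$. At this point $1+v=\sqrt{\alpha\tau}\,v$ and $\tau\Delta=\sigma^2t_*$. It follows that $\LL_{RS}=\LL_{RS}'=0$ and $\LL_{RS}''=1/(2\sigma^2t_*)$ there, and that the prefactor in \eqref{sharp} is $\sqrt{N/(4\pi\sigma^2t_*)}$. Scheff\'e's lemma gives \eqref{clt}.

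\subsection{The minimal cost above the transition}\label{S4}

Here we prove Theorem \ref{T2}(b). Thus $\alpha>\tau^2$, $t>t_c$, and $M\ge N+2$ for large $N$.

\paragraph{Duality and log-concavity.}
As in \cite{DZ}, we use the Lagrange dual function. For $\lambda<s_1$ it is
\begin{align*}
F(\lambda)&=\min_{\bm u\in\mathbb R^N}\big\{|A\bm u-\bm c|^2-\lambda(|\bm u|^2-1)\big\}
=\lambda+|\bm c|^2-\bm c^TA(W-\lambda)^{-1}A^T\bm c\\
&=\lambda+\frac{\sigma^2}N\Big(\sum_{i=N+1}^M\xi_i^2-\sum_{i=1}^N\frac{\lambda\,\xi_i^2}{s_i-\lambda}\Big).
\end{align*}
The $\xi_i$ are independent standard Gaussians, independent of the eigenvalues. We have $F\le T$, $F(\lambda_{min})=T$ and $F'\le1$. If $T>t$, it follows that $F>t-1/N$ on $[\lambda_{min}-1/N,\lambda_{min}]$. With $P_t(\lambda)=\PP(s_1>\lambda,\ F(\lambda)>t)$ we obtain
\begin{equation}\label{sandwich}
\sup_\lambda P_t(\lambda)\le\PP(T>t)\le N\int P_{t-1/N}(\lambda)\,d\lambda .
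\end{equation}

The Wishart matrix $\widehat W=(A,\bm c)^T(A,\bm c)$ has a log-concave density, proportional to $(\det\widehat W)^{(M-N-2)/2}$ times the exponential of a linear form. The event defining $P_t(\lambda)$ is $\widehat W\succ\operatorname{diag}(\lambda I_N,t-\lambda)$, which is convex in $(\widehat W,\lambda)$. Also $T$ is a minimum of linear functions of $\widehat W$, so $\{T>t\}$ is convex in $(\widehat W,t)$. Marginals of log-concave functions are log-concave \cite{Prekopa}. Hence \emph{both $\lambda\mapsto P_t(\lambda)$ and $t\mapsto\PP(T>t)$ are log-concave}.

\paragraph{Eigenvalues behind a wall.}
For $0<\beta<1$ and $\lambda>0$ put
\[
Z(\lambda)=\Big\langle\bm 1\{s_1>\lambda\}\prod_{i=1}^N\Big(\frac{s_i-\lambda}{s_i-\beta\lambda}\Big)^{1/2}\Big\rangle,\qquad G(z)=\sum_{i=1}^N\frac1{s_i-z}.
\]
Let $\EE_\lambda$ be the expectation for the eigenvalue law reweighted by the integrand of $Z(\lambda)$. The main estimate is the following, proved in Appendix \ref{A2}.

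\begin{proposition}\label{P1}
Let $\alpha>1$ and $\beta\in(0,1)$ range over compact sets, and fix $C_0$. Uniformly for $\lambda=s_-+\epsilon$ with $0\le\epsilon\le C_0N^{-1/2}$,
\begin{gather}
\log Z(\lambda)=\frac N2\big[U(s_-)-v_-\epsilon-U(\beta\lambda)\big]-\frac{\kappa N^2\epsilon^3}{24}-\frac{\sqrt\kappa\,N\epsilon^{3/2}}{3\sqrt2}+O(\log N),\label{wall}\\
\EE_\lambda\big|G(\beta\lambda)-Nv(\beta\lambda)\big|=O(\sqrt N).\label{wallG}
\end{gather}
\end{proposition}

\paragraph{Tilting the noise.}
The function $\psi\mapsto(\alpha-1)/\psi-v(\psi)$ decreases from $\infty$ to $q_0$ on $(0,s_-]$. The condition $t>t_c$ means $q>q_0/(1-\sigma^2v_-)$. So this function takes the value $q$ at a unique $\psi\in(0,s_-)$. By \eqref{ids},
\begin{equation}\label{psi}
\psi\,(1+v(\psi))=\frac\alpha q,\qquad \psi\,v(\psi)=\frac1{q-1}.
\end{equation}
Choose $\beta=\psi/s_-$ and $\theta=(1-\beta)/\sigma^2>0$. From \eqref{psi} we get
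\begin{equation}\label{theta}
\theta=\frac1{\sigma^2}-\frac\alpha{t-s_-}+\frac1{t-\tau s_-}=2\LL_+'(t),\qquad \theta+\beta v(\psi)-v_-=\gamma .
\end{equation}
We also get $(\alpha-1)\log\psi+U(\psi)-q\psi=\alpha\log(\alpha/q)+\log(q-1)-\alpha$. Subtracting the same identity at $(\psi,q)=(s_-,q_0)$ gives
\begin{equation}\label{legendre}
\theta(t-s_-)+(\alpha-1)\log\beta+U(\psi)-U(s_-)=2\LL_+(t).
\end{equation}
The positivity of $\gamma$ follows from the factorization
\[
\gamma=\Big(\frac1{\sigma^2}-v_-\Big)\frac{(t-t_c)(t-t_0)}{(t-s_-)(t-\tau s_-)},\qquad t_0=s_-(\tau+\sigma^2v_-)\in(\tau s_-,t_c).
\]

Let $\lambda$ be as in Proposition \ref{P1}. Given eigenvalues with $s_1>\lambda$, reweight the $\xi_i$ by $e^{N\theta F(\lambda)/2}$, and denote the new expectation by $\widetilde\EE$. The $\xi_i$ remain independent centred Gaussians. Their variances are $1/\beta$ for $i>N$ and $(s_i-\lambda)/(s_i-\beta\lambda)$ for $i\le N$. Computing the Gaussian normalizations gives
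\begin{equation}\label{tilt}
P_t(\lambda)=e^{-N\theta(t-\lambda)/2}\,\beta^{-(M-N)/2}\,Z(\lambda)\;\EE_\lambda\widetilde\EE\big[e^{-N\theta(F-t)/2}\,\bm 1\{F>t\}\big].
\end{equation}

The last factor lies between $cN^{-1/2}$ and $1$. Indeed, under $\widetilde\EE$ the variable $N(F-\lambda)$ is a linear combination of $M$ independent $\chi_1^2$ variables with bounded coefficients, and its variance is of order $N$. The mean of $NF$ is
\[
N\lambda+\sigma^2\lambda\Big(\frac{M-N}{\beta\lambda}-G(\beta\lambda)\Big).
\]
By \eqref{wallG} and the choice of $\psi$, this is $Nt+O(\sqrt N)$ with $\EE_\lambda$-probability at least $1/2$. On that event the Berry--Esseen theorem gives probability at least $cN^{-1/2}$ to $\{0<N(F-t)\le C\}$, if $C$ is large enough.

Now put $\epsilon=2x\sqrt{\gamma/(\kappa N)}$ with $0\le x\le2$. Insert \eqref{wall} in \eqref{tilt}, expand $U(\beta\lambda)=U(\psi)-\beta v(\psi)\epsilon+O(1/N)$, and use \eqref{theta} and \eqref{legendre}. The result is
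\begin{equation}\label{profile}
\log P_t(s_-+\epsilon)=-N\LL_+(t)+\omega\Big(x-\frac{x^3}3\Big)-\frac23\sqrt\omega\,x^{3/2}+O(\log N).
\end{equation}
Since $x-x^3/3\le\frac23-\frac23(x-1)^2$, the sum of the two middle terms has maximum $\frac23(\omega-\sqrt\omega)+O(1)$. At $x=0$ and $x=2$ it is smaller than at $x=1$ by at least $c\sqrt N$. By log-concavity, $P_t$ therefore decays exponentially, at rate at least $cN$, outside this window. Replacing $t$ by $t-1/N$ changes the right side of \eqref{profile} by $O(1)$. So \eqref{sandwich} proves \eqref{pinned} for $\log\PP(T>t)$.

It remains to pass to the density, which is continuous by dominated convergence in \eqref{joint}. The function $\Lambda(t)=-\log\PP(T>t)$ is convex, and $\Lambda'(t)=p_N(t)/\PP(T>t)$. This derivative lies between the difference quotients of $\Lambda$ over $[t-\delta,t]$ and $[t,t+\delta]$. For fixed small $\delta$ both are of order $N$, because $\LL_+'>0$. This proves (b).\qed

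\subsection{The transition and the full large deviation principle}

We first prove Theorem \ref{T2}(d). By \eqref{saddle}, the positive roots of \eqref{cubic} lie on the curve $t=t(v):=\tau\lambda(v)/(1-\sigma^2v)$, where $\lambda(v)$ is now given by \eqref{param} for all $v>0$. We have $t(v_-)=t_c$ and $t'(v_-)>0$. With $\rho=1-\sigma^2v_-$, substitution gives
\[
2\LL_{RS}(t_c)=\frac{\sigma^2\sqrt\alpha}\rho+(\alpha-1)\log\rho+\log\tau=2\LL_+(t_c).
\]
By \eqref{deriv}, $2\,d\LL_{RS}/dv=(v-1/(tv))\,t'(v)$. Both sides are rational in $v$, so this holds along the whole curve. On the curve we also have $t-\lambda=t\sigma^2(1+v)/\tau$ and $t-\tau\lambda=t\sigma^2v$, which give
\[
v-\frac1{tv}=\frac1{\sigma^2}-\frac\alpha{t-\lambda}+\frac1{t-\tau\lambda}.
\]
Comparing with \eqref{theta}, we obtain
\[
2\frac d{dv}(\LL_{RS}-\LL_+)=t'(v)\,(s_--\lambda)\Big[\frac\alpha{(t-\lambda)(t-s_-)}-\frac\tau{(t-\tau\lambda)(t-\tau s_-)}\Big].
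\]
Here $s_--\lambda=(1-v/v_-)^2/(v+v^2)$, and the bracket equals $\tau/(\sigma t_cv_-)^2>0$ at $v_-$. Hence $\LL_{RS}-\LL_+$ has a zero of order exactly three at $t_c$. Moreover, the right side is a nonzero rational function, and $\{v>0:t(v)>t_c\}$ is a finite union of intervals. By Rolle's theorem $\LL_{RS}-\LL_+$ has finitely many zeros there. This proves (d).

We turn to (c). Evaluating $H$ at a fixed point bounds $T$ by a variable distributed as $\tau\chi^2_M/N$, so $T$ is exponentially tight. It is then enough to show, for each $t\ge0$, that $N^{-1}\log\PP(|T-t|<\delta)$ tends to $-\LL(t)$ as $N\to\infty$ and then $\delta\to0$. For $t\ne0,t_c$ this follows from (a) and (b). At $t_c$ the lower bound follows from the continuity of $\LL$. The upper bound follows from (b) and the convexity inequality $\Lambda(t_c-\delta)\ge2\Lambda(t_c+\delta)-\Lambda(t_c+3\delta)$.

Finally let $t=0$. If $\alpha<\alpha_c$, then $\PP(T=0)\to1$ by \eqref{atom}. For $\alpha\ge\alpha_c$ we claim that $\LL_{RS}(0+)=\LL(0)$. If $\alpha>1$, then \eqref{J} gives $\LL_{RS}(t)\ge-\frac{\alpha-1}2\log t-C$ for $t\le1$, which diverges. If $\alpha\le1$, then \eqref{saddle} shows that $v\to\infty$ and $tv^2\to\tau(1-\alpha)/\sigma^2$ as $t\to0$, and the claim follows from \eqref{RS}. The claim gives the lower bound, which settles the case $\alpha=\alpha_c$.

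For $\alpha>\alpha_c$ we still need the upper bound. Let $\Phi$ be the standard normal distribution function, and write $\PP(T\le\delta)=\Phi(x)$. By \eqref{clt}, $x\to-\infty$ if $\delta$ is small. The variable $\sqrt{NT}$ is a $\sqrt\tau$-Lipschitz function of the standard Gaussians $(\sqrt NA,\bm b/\sigma)$. The Gaussian isoperimetric inequality \cite{Borell} gives $\PP(T\le2\delta)\ge\Phi(x+1)\ge2\Phi(x)$ for large $N$. Thus $\PP(T\le\delta)\le\PP(\delta<T\le2\delta)$, and (a) applies. This completes the proof of Theorem \ref{T2}.\qed

\section{Appendices}

\subsection{To section \ref{S2}}\label{A1}

We prove Lemma \ref{L1}. Expanding in principal minors and using the Cauchy--Binet formula gives the classical identity
\begin{equation}\label{laguerre}
\langle\det(V_j-\lambda)\rangle=\frac{N!}{N^N}L_{N-j}^{(M-N)}(N\lambda)
=\frac{N!}{N^N}\oint\frac{(1+z)^{M-j}e^{-N\lambda z}}{z^{N-j+1}}\,\frac{dz}{2\pi i}.
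\end{equation}
The phase $\phi(z)=\alpha\log(1+z)-\log z-\lambda z$ satisfies $\phi(v)=U+1$, $\phi'(v)=0$ and $\phi''(v)=\Delta$. On the circle $z=ve^{i\vartheta}$ its real part is a concave function of $\cos\vartheta$, with slope $v^2\Delta$ at $\cos\vartheta=1$. Therefore $\operatorname{Re}\phi\le\phi(v)-v^2\Delta(1-\cos\vartheta)$ on that circle. Laplace's method gives $\langle\det(V_j-\lambda)\rangle\sim e^{NU}/((j+v)\sqrt\Delta)$.

By (F2), the ratio of $D_\lambda$ to its median has bounded moments of every real order. In particular $\langle D_\lambda^2\rangle\le C\langle D_\lambda\rangle^2$. We always have $|\det(V_j-\lambda)|\le D_\lambda$, and by (F1) we have $\det(V_j-\lambda)=D_\lambda$ with probability tending to one. Cauchy--Schwarz now gives (i), and (ii) follows.

By (ii) and (F1), with probability greater than $1/2$ we have both $V_j\succ\lambda+\delta$ and $\log\det(V_j-z)=NU(z)+O(1)$ at the three points $z=\lambda,\ \lambda\pm N^{-1/2}$. This function of $z$ is concave, so its derivative at $\lambda$ is then $-Nv+O(\sqrt N)$. This gives (iii).\qed

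\subsection{To section \ref{S4}}\label{A2}

We prove Proposition \ref{P1}. The two nonlinear terms in \eqref{wall} have the form of the left tail of the GOE Tracy--Widom law \cite{BBD}. We need them at finite $N$, at distances of order $N^{1/6}$ in edge units, and with an extra weight. Loop equations with a wall have been used for such tails in \cite{BEMN,TW}; see \cite{BBBK} for moderate deviations by other methods. The idea of testing a loop equation against the fluctuation itself, used in Step 5, is in the spirit of \cite{BMP}.

Put $a=(M-N-1)/2$ and $w(s)=s^ae^{-Ns/2}$.

\paragraph{Step 1: one value of $\lambda$.}
Let $I_k$ be the integral of $\prod_{i<j}(s_j-s_i)\prod_iw(s_i)$ over $0<s_1<\dots<s_k$. The Wishart normalization \cite[Ch.~3]{Muirhead} is
\[
I_k=(2/N)^{k(k+M-N)/2}\,\pi^{-k/2}\prod_{j=1}^k\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{j+M-N}2\Big).
\]
By Stirling's formula, $I_{N+1}/I_N$ and $I_{N+2}/I_{N+1}$ both equal $\alpha^{M/2}e^{-(M+N)/2}N^{O(1)}$. Since $(\log w)'(s_-)=Nv_-+O(1)$, direct substitution shows that $w(s_-+\epsilon)e^{N(U(s_-)-v_-\epsilon)}$ has the same form for $|\epsilon|\le N^{-1/2}$.

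In the ensemble of $N+1$ particles, the lowest particle has the density
\[
w(\lambda)\,\frac{I_N}{I_{N+1}}\Big\langle\prod_{i=1}^N(s_i-\lambda)_+\Big\rangle .
\]
For $\alpha>1$ this particle has Tracy--Widom fluctuations about $s_-$ on the scale $N^{-2/3}$ \cite{FS}. So its density is at least $1$ at some $\lambda_0=s_-+\epsilon_0$ with $0\le\epsilon_0\le N^{-2/3}$. Thus
\[
\Pi_0:=e^{-N(U(s_-)-v_-\epsilon_0)}\prod_i(s_i-\lambda_0)_+\quad\text{satisfies}\quad\langle\Pi_0\rangle\ge N^{-C}.
\]
In the ensemble of $N+2$ particles, the two lowest have the joint density
\[
(\lambda_2-\lambda_1)\,w(\lambda_1)w(\lambda_2)\,\frac{I_N}{I_{N+2}}\Big\langle\prod_{i=1}^N(s_i-\lambda_1)_+(s_i-\lambda_2)_+\Big\rangle .
\]
Its integral over $\lambda_0-1/N<\lambda_1<\lambda_2<\lambda_0$ is at most $1$, which gives $\langle\Pi_0^2\rangle\le N^C$.

Let $\Theta=D_{\beta\lambda_0}e^{-NU(\beta\lambda_0)}$, with $j=0$ and small $\delta$ in Lemma \ref{L1}. H\"older's inequality gives
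\[
\langle(\Pi_0/\Theta)^{1/2}\rangle\le\langle\Pi_0\rangle^{1/2}\langle\Theta^{-1}\rangle^{1/2},\qquad
\langle\Pi_0\rangle\le\langle(\Pi_0/\Theta)^{1/2}\rangle^{1/2}\langle\Pi_0^2\rangle^{3/8}\langle\Theta^2\rangle^{1/8}.
\]
By Lemma \ref{L1}(ii), $\log\langle(\Pi_0/\Theta)^{1/2}\rangle=O(\log N)$. This is \eqref{wall} at $\lambda_0$.

\paragraph{Step 2: the loop equation.}
Write $\EE=\EE_\lambda$, $g(z)=\EE\,G(z)$ and $h=g(\lambda)-Nv_-$. Then
\begin{equation}\label{dlogZ}
(\log Z)'(\lambda)=-\tfrac12g(\lambda)+\tfrac\beta2g(\beta\lambda),\qquad 0<G(\beta\lambda)\le CN .
\end{equation}
Our goal is the estimate
\begin{equation}\label{goal}
h=\frac\kappa4N^2\epsilon^2+N\sqrt{\frac{\kappa\epsilon}2}+O\big(\min(N^{2/3},1/\epsilon)\big).
\end{equation}
The reweighted density on $\lambda<s_1<\dots<s_N$ is the Vandermonde product times one-particle weights with logarithmic derivative
\[
\Omega(s)=\frac as-\frac N2+\frac1{2(s-\lambda)}-\frac1{2(s-\beta\lambda)}.
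\]
The density vanishes on the boundary. For bounded smooth $f$ and $\Psi$ with bounded derivatives, integration by parts gives
\begin{equation}\label{ibp}
\EE[\mathcal A_f\Psi]=-\EE\sum_if(s_i)\,\partial_i\Psi,\qquad
\mathcal A_f=\sum_i(f'+f\Omega)(s_i)+\sum_{i<j}\frac{f(s_i)-f(s_j)}{s_i-s_j}.
\end{equation}

The choice $f=\Psi=1$ yields
\begin{equation}\label{force}
g(\lambda)=N^2-2a\,g(0)+g(\beta\lambda).
\end{equation}
So $0<g(\lambda)\le CN^2$. By Step 1 and \eqref{dlogZ}, $\log Z\ge-CN^{3/2}$ throughout the window. The reweighted law has density at most $1/Z$ with respect to the Wishart law. Jensen's inequality, (F2) and Lemma \ref{L1}(iii) therefore give
\begin{equation}\label{transport}
\EE\big(G(z)-Nv(z)\big)^2\le C\big(N+\log(1/Z)\big),\qquad z\in\{0,\beta\lambda\}.
\end{equation}
Since $v(0)=1/(\alpha-1)$, equation \eqref{force} now gives the rough bound $h=O(N^{7/4})$.

Next take $f_z(s)=\frac1{s-z}+\frac1z$. Partial fractions give the identity
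\begin{equation}\label{loop}
-2\mathcal A_{f_z}=\big(G(z)-\Omega(z)\big)^2+G'(z)-\Omega(z)^2+\frac{N^2}z-\frac{\lambda\,G(\lambda)}{z(\lambda-z)}-\frac{\beta\lambda\,G(\beta\lambda)}{z(z-\beta\lambda)}.
\end{equation}
Let $z=\lambda-d$, where $\operatorname{Re}d>0$, $|d|$ is small and $\epsilon\le6|d|$. Then $\Omega=\Omega_0-1/(2d)+O(1)$, where
\begin{gather*}
\Omega_0=\frac{N(\alpha-1-z)}{2z}=Nv_-+O(N|d|),\\
\Omega_0^2-\frac{N^2}z=\frac{N^2(s_--z)(s_-+4\sqrt\alpha-z)}{4z^2}=\kappa N^2(d-\epsilon)+O(N^2|d|^2).
\end{gather*}
Average \eqref{loop} and use $N\le|d|^{-2}+N^2|d|^2$. At the point $z$ we obtain
\begin{equation}\label{riccati}
(g-\Omega)^2+g'+\EE(G-g)^2=\kappa N^2(d-\epsilon)+\frac hd+O\big(|d|^{-2}+N^2|d|^2+|h|\big).
\end{equation}

\paragraph{Step 3: rescaling and moment bounds.}
For real $d$ the left side of \eqref{riccati} is nonnegative. The choice $d=\max(\epsilon/2,N^{-2/3})$ gives
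\[
h\ge\frac\kappa5N^2\epsilon^2-CN^{2/3}.
\]
Let $C_1$ be a large constant. If $h\le C_1N^{2/3}$, then $\epsilon=O(N^{-2/3})$ and \eqref{goal} holds. From now on assume $h>C_1N^{2/3}$, and define $\ell,n>0$ and $\nu$ by
\[
h=\kappa N^2\ell^2,\qquad n^2=\kappa N^2\ell^3,\qquad \nu=\epsilon/\ell .
\]
The rough bound gives $\ell=O(N^{-1/8})$. By taking $C_1$ large we make $\nu\le3$ and $n$ as large as we wish. The constants below do not depend on $C_1$.

Put $\mu_i=(s_i-\lambda)/\ell>0$. For $z=\lambda-\ell x$ with $\operatorname{Re}x\ge1/2$ and $|x|\le2$, define
\[
y(x)=\ell\,(g-\Omega)(z),\qquad X(x)=\ell\,(G-g)(z),\qquad S(x)=\ell^2G'(z)=\sum_i(\mu_i+x)^{-2}.
\]
In these variables \eqref{riccati} reads
\begin{equation}\label{scaled}
y^2+\EE S+\EE X^2=n^2\Big(x+\frac1x-\nu\Big)+O(1+n^2\ell).
\end{equation}
For real $x$ it follows that $|y|\le Cn$. For real $x$ we also have
\begin{equation}\label{mono}
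-y'(x)=\EE S(x)-\ell^2\Omega'(z),\qquad 0<-\ell^2\Omega'(z)\le C(1+N\ell^2).
\end{equation}
So $y$ is decreasing, and $\EE S(1)\le2\big(y(1/2)-y(1)\big)\le Cn$. For complex $x$ as above, $\sum_i|\mu_i+x|^{-2}\le4S(1)$.

For large $N$ we have $-\Omega'(s)\ge\frac12(s-\lambda)^{-2}$ on $s>\lambda$, and the Vandermonde product is log-concave. The Brascamp--Lieb inequality \cite[Thm.~4.1]{BL} bounds $\Var\Psi$ by $\EE[\nabla\Psi^T\mathcal H^{-1}\nabla\Psi]$, where $\mathcal H$ is the Hessian of minus the log-density. Here it gives
\[
\Var\Psi\le2\,\EE\sum_i\mu_i^2\,|\partial\Psi/\partial\mu_i|^2 .
\]
Write $\|\cdot\|_k$ for the norm in $L^k(\EE)$. Apply this inequality to $S(1)$, to the real and imaginary parts of $X(x)$, and to $|X(x)|^2$. We get
\[
\Var S(1)\le Cn,\qquad \|X\|_2^2\le Cn,\qquad \Var|X|^2\le C\,\|X\|_4^2\,\|S(1)\|_2 .
\]
Consequently, uniformly in $x$,
\begin{equation}\label{moments}
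\|S(x)\|_2+\|X(x)\|_4^2\le Cn .
\end{equation}

\paragraph{Step 4: the zero of $y$.}
By \eqref{scaled} and \eqref{moments},
\[
y^2=n^2\Big(x+\frac1x-\nu\Big)+O(n+n^2\ell).
\]
For large $n$ and $N$, the value $y(1)^2$ is therefore smaller than both $y(1/2)^2$ and $y(2)^2$. As $y$ is decreasing, it must vanish at some $x_0\in(1/2,2)$, and $y(1/2)>0$. The relations $y(x_0)=0$ and $y(1)^2\ge0$ give $\nu=2+O(1/n+\ell)$. In particular $\ell\le\epsilon\le C_0N^{-1/2}$, so $N\ell^2$ and $n^2\ell$ are bounded. Hence $\nu=2+O(1/n)$ and
\[
y^2=y_0^2+O(n),\qquad y_0(x)=n(1-x)/\sqrt x .
\]
This already gives $x_0=1+O(n^{-1/2})$.

On the circle $|x-1|=1/2$ we have $|y_0|\ge cn$, so $y=\pm y_0+O(1)$ there. The sign is constant by continuity, and it is $+$ because $y(1/2)>0$. By Cauchy's estimates, $y-y_0$ and its derivative are $O(1)$ on $|x-1|\le1/4$. Using \eqref{mono}, we conclude that
\begin{equation}\label{zero}
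x_0=1+O(1/n),\qquad \EE S(x_0)=n+O(1).
\end{equation}

\paragraph{Step 5: the variance is bounded.}
Fix $x$ on the circle $|x-1|=1/2$. Let $z=\lambda-\ell x$ and $z_0=\lambda-\ell x_0$, and take
\[
f(s)=\ell^2\big(xz\,f_z(s)-x_0z_0\,f_{z_0}(s)\big)=\frac{\ell s\,\mu\,(x-x_0)}{(\mu+x)(\mu+x_0)},\qquad s=\lambda+\ell\mu .
\]
Then $|f|\le C\ell$ on $s>\lambda$. In this combination the terms with $G(\lambda)$ in \eqref{loop} cancel, and those with $G(\beta\lambda)$ are $O(N\ell^2)=O(1)$. Since $y(x_0)=0$, the bound \eqref{moments} gives
\[
-2\mathcal A_f=2xz\,y(x)X(x)+(\text{a nonrandom number})+\mathcal R,\qquad\|\mathcal R\|_2\le Cn .
\]
Now use \eqref{ibp} with $\Psi=\overline{X(x)}$, which has mean zero. The right side of \eqref{ibp} is at most $C\,\EE S(1)\le Cn$ in modulus. As $|y(x)|\ge cn$, we find
\[
n\|X(x)\|_2^2\le Cn+Cn\|X(x)\|_2 .
\]
So $\|X(x)\|_2\le C$ on the circle. Cauchy's formula gives $\|X(x_0)\|_2\le C$.

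\paragraph{Step 6: conclusion.}
Evaluate \eqref{scaled} at $x_0$ and use \eqref{zero} and Step 5. This gives $n=n^2(2-\nu)+O(1)$, that is, $\nu=2-1/n+O(n^{-2})$. Therefore
\[
h=\frac{\kappa N^2\epsilon^2}{\nu^2}=\frac{\kappa N^2\epsilon^2}4\Big(1+\frac1n+O(n^{-2})\Big),\qquad
n=\sqrt\kappa\,N\Big(\frac\epsilon2\Big)^{3/2}\big(1+O(1/n)\big),
\]
and \eqref{goal} follows.

In particular $g(\lambda)=O(N)$, so $\log Z\ge-CN$ throughout the window. Then \eqref{transport} gives \eqref{wallG}. Finally, integrate \eqref{dlogZ} from $\lambda_0$ to $\lambda$, using \eqref{goal} and \eqref{wallG}. The error in \eqref{goal} integrates to $O(\log N)$ and that in \eqref{wallG} to $O(1)$. Together with Step 1 this proves \eqref{wall}.\qed

\end{document}
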